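\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cC}{\mathsf{C}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\cM}{\mathsf{M}}
\newcommand{\cE}{\mathsf{E}}

\title{On rates of uniform consistency in bounded convex models:
tests, estimators and local entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent AMS subject classification: 62C20, 62G05, 62G10, 62G20.

\noindent Keywords: uniform consistency, convex models, local entropy,
minimax rates, ill-posed problems.

\begin{abstract}
Let $U$ be a convex set of probability densities bounded in $\mathbb L_p$,
$p>1$. Let the loss be any pseudometric with convex balls, for instance any
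norm. We show that the minimax rate of estimation on $U$ is determined by
the number of separated points in Hellinger balls, up to logarithmic factors
in the sample size and in the radius. No symmetry, no internal point and no
relation between the loss and the Hellinger distance are assumed. The main
step passes from tests of simple hypotheses to an estimator. Suppose that,
at every hypothesis in $U$, the alternatives outside the ball of radius
$\rho$ have a cover by convex sets for which Le Cam's union bound works with
$n$ observations. Then $O(n\log^4n)$ observations suffice for estimation
with error $3\rho$. The converse holds up to factors $n^{o(1)}$.
Corresponding results are proved for bounded convex sets of signals in
Gaussian white noise and in linear ill-posed problems.
\end{abstract}

\section{Introduction}

In convex models, tests of a simple hypothesis carry information about
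estimation. Ermakov \cite{er} considers a bounded convex set
$U\subset\mathbb L_p$, $p\ge2$, and a hypothesis at an internal point of
$U$. His theorem states that uniformly consistent tests against the
complements of some shrinking balls exist exactly when $U$ is relatively
compact. Compactness is also the classical condition for uniformly
consistent estimation. The argument rests on the theory of Le Cam and
Schwartz \cite{les}: for sets bounded in $\mathbb L_p$, $p>1$,
distinguishable alternatives are covered by finitely many half-spaces that
stay away from the hypothesis.

This gives no rates, and it leaves aside sets without internal points and
balls in other norms. The general conditions of \cite{les} involve $n$-fold
products of measures. One would like a condition on a single observation
that gives the rate for every such set and every norm.

Conditions of this kind are known in two situations. If the loss is the
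Hellinger distance, or is comparable to it, the rate is given by local
entropy (Le Cam \cite{le73}, Birg\'e \cite{bi}, Yang and Barron \cite{yb};
for convex sets see \cite{ne,sn}). If one linear functional is estimated on
a convex set, the rate is given by the two-point modulus of continuity
(Donoho and Liu \cite{dl}, Juditsky and Nemirovski \cite{jn09}).

For other losses the general bounds do not match. Yatracos \cite{ya} gives
an entropy upper bound for total variation. Polyhedral estimates are defined
for any norm, and are shown to be nearly minimax for special families of
sets and norms \cite{jn20,jn26}. For convex models and general losses, Chen,
Foster, Han, Qian, Rakhlin and Xu \cite{ch} place the sample complexity, up
to logarithms, between the maximum and the product of a two-point quantity
and a global entropy. The gap can be a power of the sample size.

We show that, for convex sets bounded in $\mathbb L_p$ and losses with
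convex balls, the local Fano bound is always attained up to logarithms. Let
$M(u,t,\rho)$ be the largest number of points of $U$ that lie within
Hellinger distance $t$ of $u$ and are more than $\rho$ apart in the loss.
The number of observations needed for accuracy $\rho$ is
\begin{equation}\label{main}
\sup_{u\in U}\ \sup_{t>0}\ \frac{\log M(u,t,\rho)}{t^2},
\end{equation}
up to logarithmic factors in this number and in $\rho$. Both classical
answers are cases of (\ref{main}). Up to subpolynomial factors, the same
quantity says when the covers used in \cite{er}, with their weights counted,
exist at every hypothesis.

The difficulty is that each hypothesis has its own cover, and a cover cannot
be used at a hypothesis chosen from the same data. Passing to the symmetric
set $U-U$ can lose a power of $n$ (Subsection \ref{exam}). Our tool is a
regularity lemma for priors (Lemma \ref{reg}). It splits any prior into
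pieces that are concentrated around their means, and the label of the piece
is a \emph{statistic}. Entropy increment arguments \cite{tao} and
decompositions into concentrated measures \cite{au} are well known. There
the label may depend on the unknown parameter; here it has to be computed
from the data. The potential in our proof is the information bottleneck
functional \cite{tpb}, and the bias of a data-dependent choice is bounded by
mutual information as in \cite{rz,xr}.

We do not claim that the powers of the logarithms are optimal, or that the
estimator can be computed efficiently. Tests not based on convex covers,
such as chi-squared tests, can have faster rates (see \cite{jp,apv}). We do
not characterize those rates.

\section{Conditions of uniform consistency}

\subsection{Tests and estimators for a density}

Let $X_1,X_2,\ldots$ be i.i.d.\ with density $f$ with respect to a
probability measure $\PP_0$. All integrals are taken with respect to
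$\PP_0$. We know that $f\in U$, where $U$ is a convex set of densities and
\begin{equation}\label{bound}
\|f\|_p\le D\quad\text{for all } f\in U,\qquad 1<p<\infty .
\end{equation}
Put $\ell=\log(enD)$. The letter $C$ denotes constants that depend only on
$p$. Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and
$h(u,\Pi)=\inf_{f\in\Pi}h(u,f)$. We have $h^2\le\Lambda$ with $\Lambda=2$.

Let $d$ be a pseudometric on $U$. Define the balls and the sets of
alternatives
\[
B_\rho(u)=\{f\in U:\ d(f,u)\le\rho\},\qquad V(u,\rho)=U\setminus B_\rho(u).
\]
A set is $\rho$-separated if the $d$-distances between its points exceed
$\rho$. Balls are convex if $d$ comes from a seminorm. They are also convex
for the Hellinger and Wasserstein distances and, in identifiable mixture
models, for Wasserstein distances between mixing measures.

All priors below have finite support. For a random $f$ and a random variable
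$T$ with finitely many values we write $f_T=\E[f\mid T]$. Shannon entropy
and mutual information are denoted by $H$ and $I$. For $n\ge1$ and $\rho>0$
consider four conditions.

\begin{description}
\item[$\cC(n,\rho)$, covers.] For every $u\in U$, the set $V(u,\rho)$ is
covered by finitely many convex sets $\Pi_j\subset U$ such that
\[
\sum_j\exp\{-nh^2(u,\Pi_j)\}\le e^{-1}.
\]

\item[$\cS(n,\rho)$, separation of mixtures.] For every $u\in U$ and every
prior on $V(u,\rho)$, there is a function $T=T(f)$ such that
\[
n\,\E h^2(f_T,u)\ge H(T)+1 .
\]

\item[$\cM(n,\rho)$, local entropy.] For every $u\in U$ and $t>0$, each
$\rho$-separated subset of $\{f\in U:h(f,u)\le t\}$ has at most
$e^{nt^2}$ points.

\item[$\cE(n,\rho)$, estimation.] There is a randomized estimator
$\hat f\in U$, based on at most $n$ observations, such that
$\PP_f(d(\hat f,f)>\rho)\le1/10$ for all $f\in U$.
\end{description}

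The first three conditions involve the law of one observation only.
Condition $\cC$ is the usual way to construct tests. By Le Cam's theorem
\cite[Chapter 16]{le86}, $m$ observations allow us to test $u$ against a
convex set $\Pi$ with sum of error probabilities at most
$\exp\{-mh^2(u,\Pi)/2\}$. Thus, under $\cC(n,\rho)$, every hypothesis $u$
can be tested against $V(u,\rho)$ with sum of error probabilities at most
$e^{-m/(2n)}$ for $m\ge2n$.

\begin{thm}\label{th1}
Let $U$ be convex and satisfy (\ref{bound}). For any pseudometric $d$,
\[
\cC(n,\rho)\ \Longrightarrow\ \cS(n,\rho)\ \Longrightarrow\
\cE(Cn\ell^4,3\rho),
\qquad
\cE(n,\rho)\ \Longrightarrow\ \cM(Cn\ell,2\rho).
\]
\end{thm}

Convexity of the balls closes the circle.

\begin{thm}\label{th2}
Let $U$ and all balls $B_\rho(u)$ be convex. Let $a\ge4$ and
$J=\lceil\log(7n\Lambda)/\log a\rceil$. Then $\cM(n,\rho)$ implies both
\[
\cS\bigl(3an,(2J+1)\rho\bigr)\qquad\text{and}\qquad
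\cC\bigl(5an,2^{J+1}\rho\bigr).
\]
\end{thm}

Let $r_n$, $e_n$ and $c_n$ be the infima of those $\rho$ for which
$\cE(n,\rho)$, $\cM(n,\rho)$ and $\cC(n,\rho)$ hold, respectively. Thus
$r_n$ is the minimax radius of estimation.

\begin{corollary}\label{cor}
Let $U$ be convex and satisfy (\ref{bound}), and let the balls be convex.

{\sl i.} For all $n\ge1$,
\[
r_n\ge\tfrac12\,e_{Cn\ell},\qquad r_{Cn\ell^4}\le C\ell\,e_n .
\]

{\sl ii.} If one of the sequences $r_n$, $e_n$, $c_n$ equals
$n^{-\gamma+o(1)}$, then so do the other two.

{\sl iii.} If $e_n\asymp(\log n)^{-\gamma}$, then
$r_n\asymp c_n\asymp(\log n)^{-\gamma}$.
\end{corollary}

The three sequences are nonincreasing, so the corollary follows from the two
theorems. We take $a=4$ for {\sl i}, $a=\exp\sqrt{\log n}$ for {\sl ii}, and
$a=4n$ for {\sl iii}.

The constants in {\sl i} do not depend on $U$ or $d$, which may therefore
vary with $n$. In particular, {\sl i} applies to every convex family of
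distributions on $k$ points, with $p=2$ and $D=\sqrt k$.

\subsection{Gaussian white noise and linear ill-posed problems}

Let $U$ be a convex set in a vector space. Let $A$ be a linear map into a
separable Hilbert space, with $\|Af\|\le D$ for $f\in U$, where $D\ge1$. We
observe
\[
Y=Af+n^{-1/2}\xi ,
\]
where $\xi$ is Gaussian white noise. Noise with covariance operator $R$, as
in \cite{er}, is included by replacing $A$ with $R^{-1/2}A$.

Put $h(f,g)=\|A(f-g)\|$ and $\Lambda=4D^2$. Conditions $\cC$, $\cS$ and
$\cM$ are defined as before. In $\cE(n,\rho)$ the estimator is based on $Y$.

\begin{thm}\label{th3}
In this model, with $\|Af\|\le D$ in place of (\ref{bound}), Theorems
\ref{th1}, \ref{th2} and Corollary \ref{cor} hold with an absolute constant
$C$. The sample sizes $Cn\ell^4$ and $Cn\ell$ can be replaced by $Cn\ell^3$
and $Cn$.
\end{thm}

\subsection{Examples on the assumptions}\label{exam}

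The first three examples are Gaussian, with $A$ the identity. Let
$\delta_i$ be the $i$-th coordinate vector.

\emph{1. Symmetrization loses a power of $n$.} Let
$M=\lceil e^{\sqrt n}\rceil$ and
\[
U=\Bigl\{(y,x)\in\mathbb R^{2M}:\ y_i\ge0,\ \sum y_i\le1,\
|x_i|\le n^{-1/4}y_i\Bigr\},
\]
with $d=\max_i|x_i-x_i'|$. Select the indices at which the observation of
$y_i$ exceeds $3n^{-1/4}$. With probability tending to one, at most
$n^{1/4}$ indices are selected and $|x_i|\le5n^{-1/2}$ at all others.
Estimate the selected $x_i$ by their observations and the others by zero,
and take a nearest point of $U$. This gives $r_n=O(\sqrt{\log n/n})$.
However, $U-U$ contains the $M$ points $(0,n^{-1/4}\delta_i)$. By Fano's
inequality its minimax radius is at least $n^{-1/4}/2$ for large $n$.

\emph{2. The ratio $r_n/e_n$ can be of order at least $\log n$.} Let
$n=4^J$ and
\[
U=\{(f_1,\ldots,f_J):\ f_j\in\mathbb R^{4^j},\ \|f_j\|\le2^jn^{-1/2}\},
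\quad d(f,g)=\sqrt n\sum_j2^{-j}\|f_j-g_j\| .
\]
Given $t$, choose an integer $k$ with $2^{k+1}\le\sqrt n\,t<2^{k+2}$. For
two points of an $h$-ball of radius $t$, the blocks $j>k$ contribute less
than $8$ to $d$. Each block $j\le k$ splits into at most
$(3\cdot2^{k-j})^{4^j}$ cells of $d$-diameter at most $2^{j-k+1}$. The
product of these numbers is at most $\exp(2\cdot4^k)\le e^{nt^2}$. Hence
$e_n\le12$.

Now let the coordinates of $f$ be independent signs times $n^{-1/2}$. For
any estimator, $d(\hat f,f)$ is at least the sum over blocks of the
fractions of wrong signs. This sum is at most $J$, and its mean is at least
$J\,\PP(N(0,1)>1)>0.158J$. It therefore exceeds $J/20$ with probability
greater than $1/10$. Hence $r_n\ge J/20$.

\emph{3. Convexity is needed.} Let $U=\{0,\delta_1,\delta_2,\ldots\}$ and
$d(f,g)=|\sum_i(f_i-g_i)|$. Then $\cM(1,\rho)$ holds for every $\rho$. But
$r_n\ge1/2$ for every $n$, because the uniform mixture over
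$\delta_1,\ldots,\delta_M$ becomes indistinguishable from $0$ as
$M\to\infty$.

\emph{4. Boundedness is needed.} Take all distributions on the positive
integers, with the uniform distance between mass functions. Empirical
frequencies give $r_n=O(n^{-1/2})$. The point masses show that $e_n=1$.

\section{Proof of Theorem \ref{th1}}

\subsection{Truncation}

Fix $0<\eta\le1/2$ and put $L=(D^p/\eta)^{1/(p-1)}$. By (\ref{bound}),
$\int(f-L)_+\le\eta$ for $f\in U$. Define the density
\[
\tilde f=(1-\eta)\Bigl(\min(f,L)+\int(f-L)_+\Bigr)+\eta .
\]
Then $\eta\le\tilde f\le2L$ and
\begin{equation}\label{tr}
h^2(f,\tilde f)\le\|f-\tilde f\|_1\le4\eta .
\end{equation}
For a random $f$ we write $\tilde f_W=\E[\tilde f\mid W]$. The bound
(\ref{tr}) also holds for the pair $f_W,\tilde f_W$.

Any two mixtures $v,w$ of truncated densities satisfy $|\log(v/w)|\le b$,
where
\[
b=\log(2L/\eta)=\log2+\frac p{p-1}\log\frac D\eta\ \ge1 .
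\]
For such mixtures, the divergence $K(v\|w)=\int v\log(v/w)$ satisfies
\begin{equation}\label{kl}
h^2(v,w)\le K(v\|w)\le3b\,h^2(v,w),\qquad
\int v\log^2(v/w)\le3b\,K(v\|w).
\end{equation}
The first two inequalities are the standard bounds
$h^2\le K\le(2+\log\|v/w\|_\infty)h^2$, see \cite[Lemma 5]{bm}. For the
third, put $y=\log(v/w)$. Then $K(v\|w)=\int v\,(e^{-y}-1+y)$, and
$e^{-y}-1+y\ge y^2/(2+y_+)$.

\subsection{A regularity lemma for priors}

In this subsection $f$ has a fixed prior on $U$. Given $f$, the observations
are i.i.d.\ with density $\tilde f$.

For random variables $W,T$ with finitely many values, defined jointly with
$f$, put
\[
G(T|W)=\E K(\tilde f_{W,T}\|\tilde f_W)
=\E\int\tilde f_{W,T}\log\tilde f_{W,T}-\E\int\tilde f_W\log\tilde f_W .
\]
The second expression gives the chain rule
\[
G(T,T_1|W)=G(T|W)+G(T_1|W,T).
\]
For $s>0$ define
\[
\Phi_s(W)=\sup_T\,\{\,sG(T|W)-I(f;T|W)\,\}.
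\]
The supremum is over all $T$ generated from $(f,W)$ by a Markov kernel with
finitely many values. Thus $\Phi_s(W)$ depends only on the law of $(f,W)$,
and $0\le\Phi_s(W)\le sb$. The chain rules for $G$ and $I$ imply that, for
every $T$,
\begin{equation}\label{drop}
\Phi_s(W,T)\le\Phi_s(W)-\bigl(sG(T|W)-I(f;T|W)\bigr).
\end{equation}

So a nearly optimal $T$ makes the potential small. Such a $T$ depends on the
unknown $f$. The next lemma replaces it by a statistic.

\begin{lemma}\label{copy}
Let $Z=(X_1,\ldots,X_m)$ be observations independent of $(W,T)$ given $f$.
Draw $T'$ from the conditional law of $T$ given $(W,Z)$, independently of
$(f,T)$ given $(W,Z)$. Put $G=G(T|W)$ and $I=I(f;T|W)$. Then
$I(f;T'|W)\le I$ and, for $0<\kappa\le1$,
\begin{equation}\label{gain}
G(T'|W)\ge(1-\kappa)G-\frac{3bI}{\kappa m}.
\end{equation}
\end{lemma}

\begin{proof}
The triples $(W,Z,T')$ and $(W,Z,T)$ have the same law. The two conditional
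independence assumptions give
\begin{equation}\label{dp}
I(f,Z;T'|W)=I(Z;T'|W)=I(Z;T|W)\le I .
\end{equation}
This proves the first claim.

For $(w,t)$ of positive probability put
\[
q_{w,t}=\E[\tilde f\mid W=w,T=t],\qquad
g_{w,t}=\log\frac{q_{w,t}}{\E[\tilde f\mid W=w]} .
\]
Let $g=g_{W,T'}$, so that $|g|\le b$. Write
$\PP_m\varphi=m^{-1}\sum_i\varphi(X_i)$. In the next two expectations we may
replace $T'$ by $T$. With (\ref{kl}) this gives
\begin{equation}\label{mom}
\E\,\PP_mg=G,\qquad \E\,\PP_mg^2\le3bG .
\end{equation}

Put $\lambda=\kappa/(3b)$. For fixed $(w,t)$, the random variable
\[
\prod_{i=1}^m\frac{1+\lambda g_{w,t}(X_i)}{1+\lambda\int g_{w,t}\tilde f}
\]
has mean one given $W=w$. Apply the inequality
$\E_QF\le K(Q\|Q_0)+\log\E_{Q_0}e^F$ to its logarithm. Here $Q$ is the law
of $((f,Z),T')$ given $W=w$, and $Q_0$ is the product of its two marginals.
Averaging over $w$ and using (\ref{dp}), we get
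\[
\E\,\PP_m\log(1+\lambda g)
\le\frac Im+\E\log\Bigl(1+\lambda\int g\tilde f\Bigr)
\le\frac Im+\lambda\,\E\int g\tilde f .
\]
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/3$, it follows from (\ref{mom}) that
\[
\E\int g\tilde f\ge(1-3b\lambda)G-\frac I{\lambda m}.
\]
Finally,
\[
G(T'|W)-\E\int g\tilde f=\E K(\tilde f_{W,T'}\|q_{W,T'})\ge0 .
\]
The last two displays give (\ref{gain}).
\end{proof}

The loss in (\ref{gain}) is proportional to $G$, and $sG$ can be much larger
than $\Phi_s$. To control it, we lower $s$ slightly at each step.

\begin{lemma}\label{reg}
Let $\tau\ge1$, $k=\lceil\log_2(2\tau b)\rceil$ and
$m=\lceil1536\,b\tau k^2\rceil$. There is a randomized statistic $W$ of $km$
observations, with finitely many values, such that
\begin{equation}\label{regi}
\tau\,G(T|W)\le I(f;T|W)+1\qquad\text{for every }T.
\end{equation}
\end{lemma}

\begin{proof}
Put $s_j=\tau(2-j/k)$ and $\phi_j=2^{1-j}\tau b$ for $0\le j\le k$. We
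construct statistics $W_j$ of the first $jm$ observations such that
\begin{equation}\label{ind}
\Phi_{s_j}(W_j)\le\phi_j .
\end{equation}
Since $s_k=\tau$ and $\phi_k\le1$, we can then take $W=W_k$.

A constant $W_0$ satisfies (\ref{ind}). Suppose that $W_j$ has been
constructed, and put $s=s_{j+1}$. Choose $T$ so that $G=G(T|W_j)$ and
$I=I(f;T|W_j)$ satisfy
\begin{equation}\label{near}
sG-I\ge\max\{\Phi_s(W_j)-\phi_j/4,\ 0\}.
\end{equation}
Then $I\le2\tau G$. By (\ref{ind}) and (\ref{near}),
\begin{equation}\label{Gb}
\frac\tau kG=(s_jG-I)-(sG-I)\le\phi_j .
\end{equation}

Apply Lemma \ref{copy} to the next $m$ observations, with $\kappa=1/(16k)$.
Put $W_{j+1}=(W_j,T')$. Since $m\ge6b\tau/\kappa^2$, we have
$G(T'|W_j)\ge(1-2\kappa)G$. Hence, by (\ref{drop}), (\ref{near}) and
(\ref{Gb}),
\[
\Phi_s(W_{j+1})\le\Phi_s(W_j)-(sG-I)+2\kappa sG
\le\frac{\phi_j}4+4\kappa k\phi_j=\phi_{j+1}.\qedhere
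\]
\end{proof}

\subsection{The three implications}

We use the following bound twice. If positive numbers $w_t$ have sum at most
one, then
\begin{equation}\label{code}
H(T)\le\E\log(1/w_T).
\end{equation}

\emph{$\cC$ implies $\cS$.} Let $T(f)$ be the least $j$ with $f\in\Pi_j$. By
convexity, $f_T\in\Pi_T$. Apply (\ref{code}) with
$w_j=\exp\{1-nh^2(u,\Pi_j)\}$.

\medskip
\emph{$\cS$ implies $\cE$.} Put $\tau=102n$ and $\eta=c/(n\ell^4)$, where
$0<c\le1/2$. Both $b$ and $k$ are at most $C\ell\log(e/c)$. So the number
$N=km$ in Lemma \ref{reg} is at most $Cn\ell^4\log^4(e/c)$. Fix $c=c(p)$ so
small that $N\eta\le1/40$. Then also $\tau\eta\le1/40$.

Fix a prior on $U$. Suppose first that the observations have density
$\tilde f$, and take $W$ from Lemma \ref{reg}. By convexity, $f_W\in U$. We
bound
\[
\alpha=\PP(d(f,f_W)>\rho).
\]
For each value $w$ of $W$, apply $\cS(n,\rho)$ to $u=f_w$ and to the law of
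$f$ given $\{W=w,\ d(f,f_w)>\rho\}$, provided that this event has positive
probability. We obtain a function $T_w$, whose values we label by positive
integers. Put $T=T_W(f)$ if $d(f,f_W)>\rho$, and $T=0$ otherwise. Let
$\Delta=\E h^2(f_{W,T},f_W)$. Averaging the inequalities in $\cS$ gives
\[
n\Delta\ge H\bigl(T\mid W,\mathbf 1_{\{T=0\}}\bigr)+\alpha .
\]
Therefore $\alpha\le n\Delta$ and $H(T|W)\le n\Delta+1$.

On the other hand, (\ref{tr}) and (\ref{kl}) give
$\Delta\le2G(T|W)+32\eta$. By (\ref{regi}),
\[
\tau\Delta\le2H(T|W)+3\le2n\Delta+5 .
\]
Thus $\alpha\le n\Delta\le1/20$.

Replacing $\tilde f$ by $f$ changes the law of $N$ observations by at most
$2N\eta\le1/20$ in total variation. So, in the original model, every prior
admits an estimator whose error exceeds $\rho$ with average probability at
most $1/10$.

It remains to remove the prior. Let $f_1,\ldots,f_M$ be $2\rho$-separated
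and take the uniform prior on them. The estimator identifies the index with
probability at least $9/10$. Hence
\begin{equation}\label{fin}
\frac9{10}\le\frac1M\int\max_if_i^{\otimes N}
\le\frac1M\Bigl(\sum_i\|f_i^{\otimes N}\|_p^p\Bigr)^{1/p}
\le D^NM^{1/p-1}.
\end{equation}
So $M$ is bounded, and $U$ has a finite $2\rho$-net $F$. Moving each
estimate to a nearest point of $F$ replaces $\rho$ by $3\rho$.

The randomized rules with values in $F$ form a convex weak$^*$ compact
subset of $\mathbb L_\infty(\PP_0^{\otimes N})^F$. The average probability
of an error greater than $3\rho$ is continuous and affine in the rule, and
affine in the prior. By the minimax theorem \cite{fan}, the minimum over
rules and the supremum over priors can be interchanged. This proves
$\cE(N,3\rho)$.

\medskip
\emph{$\cE$ implies $\cM$.} This is the usual Fano argument. Let
$f_1,\ldots,f_M$, $M\ge2$, be $2\rho$-separated, with $h(f_i,u)\le t$. The
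estimator identifies each index with probability at least $0.9$. So the laws
of the sample under $f_1$ and $f_2$ are at total variation distance at least
$0.8$. Hence
\[
0.64\le nh^2(f_1,f_2)\le4nt^2 .
\]
Truncate with $\eta=1/(200n)$. Then $b\le C\ell$ and
$h(\tilde f_i,\tilde u)\le t+4\sqrt\eta\le2t$. For samples from $\tilde f_i$
the index is identified with probability at least $0.89$. Fano's inequality
and (\ref{kl}) give
\[
0.89\log M\le\log2+n\max_iK(\tilde f_i\|\tilde u)\le(5+12b)\,nt^2 .
\]
This proves $\cM(Cn\ell,2\rho)$ and completes the proof of Theorem
\ref{th1}. \qed

\section{Proof of Theorem \ref{th2}}

Fix $u\in U$ and put $U(t)=\{f\in U:h(f,u)\le t\}$. A maximal
$\rho$-separated subset is a $\rho$-net. Therefore, by $\cM(n,\rho)$, the
set $U(t)$ is covered by at most $e^{nt^2}$ balls of radius $\rho$. Since
$e^{1/2}<2$, we also have
\begin{equation}\label{small}
U(t)\subset B_\rho(u)\qquad\text{if }nt^2\le1/2 .
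\end{equation}

\emph{Condition $\cS$.} Suppose that some prior on $V(u,(2J+1)\rho)$
satisfies
\begin{equation}\label{viol}
3an\,\E h^2(f_T,u)<H(T)+1\qquad\text{for all }T=T(f).
\end{equation}
For each integer $k\ge1$, fix a cover of $U(\sqrt{k/(2n)})$ by at most
$e^{k/2}$ balls of radius $\rho$.

Put $T_0=f^{(0)}=f$. Given $f^{(j)}=f_{T_j}$, define $T_{j+1}=(k,i)$, where
$k=1+\lfloor2nh^2(f^{(j)},u)\rfloor$ and $i$ is the index of the first ball
of the $k$-th cover that contains $f^{(j)}$. Since $T_{j+1}$ is a function
of $T_j$,
\[
f^{(j+1)}:=f_{T_{j+1}}=\E[f^{(j)}\mid T_{j+1}].
\]
The ball indexed by $T_{j+1}$ is convex, so it contains $f^{(j+1)}$ as well
as $f^{(j)}$. Hence
\begin{equation}\label{step}
d(f^{(j)},f^{(j+1)})\le2\rho .
\end{equation}

Put $\beta_j=n\,\E h^2(f^{(j)},u)$. Apply (\ref{code}) with
$w_{(k,i)}=2^{-k}e^{-k/2}$. We get
\[
H(T_{j+1})\le(\log2+\tfrac12)\,\E k\le1.2\,(2\beta_j+1).
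\]
By (\ref{viol}), $\beta_{j+1}\le(\beta_j+1)/a$. Since $\beta_0\le n\Lambda$,
\[
\beta_J\le n\Lambda a^{-J}+\frac1{a-1}\le\frac17+\frac13<\frac12 .
\]
By (\ref{small}), $d(f^{(J)},u)\le\rho$ with positive probability. On this
event, (\ref{step}) gives $d(f,u)\le(2J+1)\rho$. This contradicts the choice
of the prior.

\medskip
\emph{Condition $\cC$.} Put $t_j^2=\Lambda a^{-j}$ and
$\rho_j=(2^{j+1}-1)\rho$. Let $J'$ be the least $j$ with $nt_j^2\le1/2$;
then $J'\le J$. For $j\le J'$, let $F_j$ be a $\rho$-net of $U(t_j)$ with at
most $\exp(nt_j^2)$ points. By (\ref{small}) we can take $F_{J'}=\{u\}$.

Our cover consists of those balls $B_{\rho_j}(v)$, with $j<J'$ and
$v\in F_j$, that do not meet $U(t_{j+1})$.

Suppose that $f\in U$ lies in none of them. Since $U(t_0)=U$, we have
$f\in B_{\rho_0}(v)$ for some $v\in F_0$. If $f\in B_{\rho_j}(v)$ with
$v\in F_j$ and $j<J'$, then this ball meets $U(t_{j+1})$. So $f$ is within
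$2\rho_j+\rho=\rho_{j+1}$ of a point of $F_{j+1}$. By induction,
$d(f,u)\le\rho_{J'}<2^{J+1}\rho$. Thus the balls cover $V(u,2^{J+1}\rho)$.

The sum in $\cC(5an,2^{J+1}\rho)$ is at most
\[
\sum_{j<J'}\exp\{nt_j^2-5an\,t_{j+1}^2\}
=\sum_{j<J'}e^{-4nt_j^2}\le\sum_{i\ge0}e^{-2\cdot4^i}<e^{-1}.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{th3}}

The proofs of Theorem \ref{th2} and of the implication $\cC\Rightarrow\cS$
use only convexity and the bound $h^2\le\Lambda$. They are unchanged.

For $\cS\Rightarrow\cE$ no truncation is needed. Put $\theta=Af$ and
\[
G(T|W)=\E\|\theta_{W,T}-\theta_W\|^2
=\E\|\theta_{W,T}\|^2-\E\|\theta_W\|^2 .
\]
The chain rule and (\ref{drop}) hold, and $\Phi_s\le sD^2$.

In Lemma \ref{copy} take $Z=\theta+m^{-1/2}\xi$ and $g=g_{W,T'}$, where
\[
g_{w,t}=\E[\theta\mid W=w,T=t]-\E[\theta\mid W=w].
\]
Inequality (\ref{dp}) is unchanged, and (\ref{mom}) becomes
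\[
\E\langle g,Z-\theta_W\rangle=\E\|g\|^2=G .
\]
For fixed $(w,t)$, the variable
\[
\exp\{\kappa m\langle g_{w,t},Z-\theta\rangle-\kappa^2m\|g_{w,t}\|^2/2\}
\]
has mean one given $W=w$. The same change of measure gives
\[
\E\langle g,Z-\theta\rangle\le\frac{\kappa G}2+\frac I{\kappa m}.
\]
Therefore
\[
G(T'|W)\ge2\,\E\langle g,\theta-\theta_W\rangle-\E\|g\|^2
\ge(1-\kappa)G-\frac{2I}{\kappa m}.
\]
This implies (\ref{gain}) with $b=1$.

The proof of Lemma \ref{reg} now applies with $\phi_j=2^{1-j}\tau D^2$,
$k=\lceil\log_2(2\tau D^2)\rceil$ and $m=1536\,\tau k^2$. It uses $k$
independent observations at noise level $m^{-1/2}$. By sufficiency, these can
be simulated from one observation at noise level $N^{-1/2}$, where $N=km$.
For $\tau=102n$ we have $N\le Cn\ell^3$.

The rest of the argument is the same, with $\Delta=G(T|W)$. In (\ref{fin})
and in the minimax theorem we use the likelihood ratios with respect to pure
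noise. Their $\mathbb L_2$-norms are at most $e^{ND^2/2}$.

Finally, the Kullback divergence between the laws of $Y$ under $f$ and $g$
equals $nh^2(f,g)/2$. The two-point bound and Fano's inequality thus give
$\cE(n,\rho)\Rightarrow\cM(Cn,2\rho)$. The corollary follows as before. \qed

\end{document}
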